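# Optimal rates of local polynomial regression with missing data and antipersistent errors

Claude

*Autonomous unpublished manuscript*

**Abstract** When the spectral density $\varphi$ of the errors vanishes at the origin, a regression function can be estimated faster than under independence. We determine how much of this gain remains when the responses are lost with probability $q\le 1/2$, independently of each other and of the errors. The design is equispaced, and $\varphi$ is doubling and, up to constants, nondecreasing on $(0,\pi]$. We show that the expected information in the incomplete sample is comparable to that of a complete sample with added white noise of variance
$$v(q)=\pi q\Big/\int_q^\pi \frac{d\lambda}{\varphi(\lambda)}.$$
For $\varphi(\lambda)\asymp|\lambda|^{2a}$, this variance has order $q$, $q/\log(1/q)$ or $q^{2a}$ according as $a<1/2$, $a=1/2$ or $a>1/2$. For Gaussian errors we obtain the pointwise minimax rate over Hölder classes for every sequence $q=q_n$. A local polynomial estimator with weights tapered around the missing responses attains it. If $\varphi$ is continuous and regularly varying with index at most one, the comparison with white noise is asymptotically exact as $q\to0$.

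**Keywords** Local polynomial regression · Missing response · Antipersistent errors · Minimax rate

## 1 Introduction

Pérez-González et al. (2009) studied two local polynomial estimators for a fixed design with stationary errors and missing responses. The simplified estimator ignores the missing responses, and the imputed estimator replaces them by a preliminary fit. When responses are lost with probability $q$, the asymptotic variance of the first is proportional to
$$c(\varepsilon)+\frac{q}{1-q}\,\sigma_\varepsilon^2, \tag{1}$$
where $c(\varepsilon)$ is the sum of all the autocovariances. The first term is the complete data constant of Francisco-Fernández and Vilar-Fernández (2001). The second can dominate under negative correlation. In Table 2 of Pérez-González et al., missing data multiply the integrated error of the simplified estimator by about 7 for an autoregressive coefficient of $-0.8$, but only by about 1.15 for $0.8$.

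The extreme case is $c(\varepsilon)=0$, which occurs for antipersistent and overdifferenced errors. With complete data, the rate of convergence then improves. This was shown for a constant mean by Vitale (1973) and Adenstedt (1974); see Ginovyan (2026) for a recent account. For regression with fractional errors of memory parameter in $(-1/2,1/2)$, Beran and Feng (2002) obtained the rates of local polynomial estimators, and Feng and Beran (2013) proved their optimality.

Formula (1) shows that the simplified estimator loses this improvement for any fixed $q>0$. Its second term is the white component that random deletion adds to the spectrum of a series filled with zeros (Parzen 1963; Bloomfield 1970). Friedrich et al. (2020) allow more general missing patterns in trend estimation, at the usual rate. These results describe particular procedures. They do not say whether the loss is unavoidable.

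We ask how many responses can be lost before the faster rate disappears, and what the best rate is beyond that point. To our knowledge, these questions have not been considered. Let
$$Y_t=m(x_t)+\varepsilon_t,\qquad x_t=t/n,\qquad 1\le t\le n,$$
where $\{\varepsilon_t\}$ is stationary with zero mean and
$$\operatorname{Cov}(\varepsilon_0,\varepsilon_k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}\varphi(\lambda)\,d\lambda .$$
We observe $Y_t$ when $\delta_t=1$ and not when $\delta_t=0$. The vector $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$ is independent of the errors. For $0<q\le1$, define
$$T(q)=\frac1\pi\int_q^\pi\frac{d\lambda}{\varphi(\lambda)},\qquad v(q)=\frac{q}{T(q)},\qquad v(0)=0. \tag{2}$$
For the spectral densities of Assumption A.1 below, we prove that the unavoidable counterpart of the second term of (1) has order $v(q)$. This is of smaller order than $q$ exactly when $\int d\lambda/\varphi=\infty$. That is the condition of Kolmogorov (1941) for one missing error to be interpolated perfectly from all the others.

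Several ideas used here come from elsewhere. The quantity $1/T(q)$ plays the role of the capacity of a point. The appearance of density times capacity is familiar from perforated domains (Rauch and Taylor 1975; Cioranescu and Murat 1982; Caffarelli and Mellet 2008). Our taper adapts the logarithmic cut-off of potential theory. The proofs also use the orthogonal expansion of Hoeffding (1948) and the sprinkling device of percolation theory.

Section 2 defines the estimators and Sect. 3 states the results. Section 4 gives exact comparisons for fractionally differenced errors. Conclusions are in Sect. 5 and proofs in Sect. 6.

## 2 The regression model and the nonparametric estimators

Fix $x\in(0,1)$ and $s>0$, and put $p=\lceil s\rceil-1$. The Hölder class $\mathcal H(s,B)$ consists of the functions on $[0,1]$ with $|m|\le B$ and $|m^{(p)}(y)-m^{(p)}(y')|\le B|y-y'|^{s-p}$.

Take a bandwidth $h<\min(x,1-x)$ such that $N=nh$ is an integer. Write $u_t=(x_t-x)/h$ and $\mathbf z_t=(1,u_t,\dots,u_t^p)^{\mathrm T}$, and let $K$ be a kernel. For weights $w_t$ that vanish when $\delta_t=0$, set
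$$\hat m_w(x)=\mathbf e_1^{\mathrm T}\mathbf S_w^{-1}\frac1N\sum_tK(u_t)w_t\mathbf z_tY_t,\qquad \mathbf S_w=\frac1N\sum_tK(u_t)w_t\mathbf z_t\mathbf z_t^{\mathrm T}, \tag{3}$$
where $\mathbf e_1=(1,0,\dots,0)^{\mathrm T}$. The estimator is taken to be zero if $\mathbf S_w$ is singular.

The *simplified estimator* uses $w_t=\delta_t$. The *imputed estimator* first replaces each missing response by a simplified estimate of fixed degree, with kernel $L$ and bandwidth $g$. It then applies (3) with $w_t\equiv1$ to the completed sample.

Antipersistent errors cancel in a weighted sum only if the weights vary slowly, whereas $\delta_t$ jumps at each missing response. We therefore let the weights descend gradually to zero.

Let $M$ be the set of missing indices in the window $\{t:|u_t|<1\}$, and put $\hat q=|M|/(2N)$. Fix an integer $r\ge1$. If $M$ is empty, take $w_t=1$. Otherwise, let $J\ge0$ be the largest integer with
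$$16r(2^J-1)|M|\le N .$$
For $0\le j\le J$, let $A_j$ be the set of integers within distance $r(2^j-1)$ of $M$. Obtain $\tau_j$ from the indicator of $A_j$ by applying $r$ times the centred moving average of length $2^{j+1}-1$. Then $0\le\tau_j\le1$, and $\tau_j=1$ on $M$. Define
$$w_t=1-\sum_{j=0}^Jc_j\tau_j(t),\qquad c_j=\frac{2^{-j}}{T_J\,\varphi(2^{-j})},\qquad T_J=\sum_{j=0}^J\frac{2^{-j}}{\varphi(2^{-j})}. \tag{4}$$
The *tapered estimator* $\hat m_T(x)$ is (3) with these weights if $\hat q\le3/4$, and zero otherwise.

A second system of weights will give exact constants when the missing probability is a constant $q>0$. Put
$$\psi_t=\frac{1}{\pi T(q)}\int_q^\pi\frac{\cos(t\lambda)}{\varphi(\lambda)}\,d\lambda,\qquad \eta_u=1-\frac{\delta_u}{1-q},\qquad w_t^*=\prod_{u=1}^n(1-\eta_u\psi_{t-u}). \tag{5}$$
Since $\psi_0=1$, the weight $w^*_t$ vanishes when $\delta_t=0$.

## 3 Asymptotic properties

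We use the following assumptions.

**A.1.** The density $\varphi$ is positive on $(0,\pi]$, and there are $C_0\ge1$ and $\alpha>0$ such that
$$C_0^{-1}\varphi(\lambda)\le\varphi(\lambda')\le C_0(\lambda'/\lambda)^\alpha\varphi(\lambda),\qquad 0<\lambda\le\lambda'\le\pi .$$
The integer $r$ satisfies $r\ge\alpha$.

**A.2.** The kernel $K$ is positive on $(-1,1)$ and zero elsewhere, and $K^{(r-1)}$ is Lipschitz on $\mathbb R$.

**A.3.** The $\delta_t$ are independent and $c_1^*q\le P(\delta_t=0)\le q$, where $c_1^*>0$ is fixed and $q=q_n\in[0,1/2]$.

**A.4.** The density $\varphi$ is continuous on $(0,\pi]$ and regularly varying at zero with index $2a\in[0,1]$.

Assumption A.1 holds whenever $\varphi(\lambda)\asymp|\lambda|^{2a}$ with $a\ge0$, and it also allows logarithmic factors. An example for A.2 is $K(u)=(1-u^2)_+^r$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$, $q$ or $\boldsymbol\delta$. We write
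$$V(N,q)=\frac{\varphi(1/N)+v(q)}{N}.$$

### 3.1 Properties of the tapered estimator

The first result needs no model for the missing pattern.

**Theorem 1** *Assume A.1 and A.2. For all sufficiently large $N$, every pattern with $\hat q\le3/4$ and every $m\in\mathcal H(s,B)$,*
$$|E(\hat m_T(x)\mid\boldsymbol\delta)-m(x)|\le Ch^s,\qquad \operatorname{Var}(\hat m_T(x)\mid\boldsymbol\delta)\le C\,V(N,\hat q).$$

*Remarks*

- The weights (4) do not use the missing probabilities. The bound also covers responses lost in bursts.
- Putting all the mass $c_j$ at $j=0$ gives the simplified estimator. The proof then gives the bound with $\hat q$ in place of $v(\hat q)$. This has the same order if $\int d\lambda/\varphi<\infty$.
- Putting all the mass at $j=J$ gives the bound with $\varphi(\hat q)$ in place of $v(\hat q)$, for $\hat q>0$. This has the same order if $\varphi\asymp|\lambda|^{2a}$ with $a>1/2$. In that case, only an upper bound on $a$ is needed to construct the weights.

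### 3.2 The information in the incomplete sample

Let $O=\{t\le n:\delta_t=1\}$. Denote by $\boldsymbol\Gamma_n$ the covariance matrix of $\varepsilon_1,\dots,\varepsilon_n$, and by $\boldsymbol\Gamma_O$ its restriction to $O$. For $b\in\mathbb R^n$, put
$$\mathcal I_O(b)=b_O^{\mathrm T}\boldsymbol\Gamma_O^{-1}b_O .$$
If $m(x_t)=\theta b_t$, this is the inverse variance of the best linear unbiased estimator of $\theta$. For Gaussian errors it is the Fisher information given $\boldsymbol\delta$.

**Theorem 2** *Assume A.1, and let the $\delta_t$ be independent with $P(\delta_t=0)=q\in(0,1/2]$. For every $n$ and $b\in\mathbb R^n$,*
$$c\;b^{\mathrm T}(\boldsymbol\Gamma_n+v(q)\mathbf I)^{-1}b\ \le\ E\,\mathcal I_O(b)\ \le\ C\;b^{\mathrm T}(\boldsymbol\Gamma_n+v(q)\mathbf I)^{-1}b. \tag{6}$$

Under A.4 the comparison becomes exact.

**Theorem 3** *Add A.4 to the assumptions of Theorem 2, and let $q\to0$.*

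*(a) Both constants in (6) can be taken to be $1+o(1)$, uniformly in $n$ and $b$.*

*(b) Suppose also that A.2 holds, $h\to0$, $N\to\infty$ and $m\in\mathcal H(s,B)$. Let $y_t$ be the coefficients of the complete data estimator, that is, of (3) with $w_t\equiv1$. Put*
$$\sigma_n^2=y^{\mathrm T}\boldsymbol\Gamma_ny+v(q)\sum_ty_t^2 .$$
*Then $\sigma_n^2\asymp V(N,q)$ and*
$$\hat m_{w^*}(x)-m(x)=Z_n+o_p(\sigma_n)+O_p(h^s),$$
*where $EZ_n=0$ and $EZ_n^2=(1+o(1))\sigma_n^2$.*

*Remarks*

- The inequalities (6) hold simultaneously for all directions $b$. No smoothness of $b$ is required.
- The restriction on the index in A.4 cannot simply be removed. Section 4 shows that (a) fails for $a=1$.

### 3.3 The minimax rate

Define
$$R_n=\min_{1\le N\le n}\big\{(N/n)^{2s}+V(N,q_n)\big\}.$$
Let $N_n$ be the smallest integer $N\ge1$ with $(N/n)^{2s}\ge V(N,q_n)$.

**Theorem 4** *Assume A.1–A.3, and let $n$ be sufficiently large. The tapered estimator with $h=N_n/n$ satisfies*
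$$\sup_{m\in\mathcal H(s,B)}E(\hat m_T(x)-m(x))^2\le CR_n .$$
*If the errors are Gaussian, then every estimator $\tilde m$ satisfies*
$$\sup_{m\in\mathcal H(s,B)}E(\tilde m(x)-m(x))^2\ge cR_n,$$
*even if $\varphi$ and the missing probabilities are known.*

*Remarks*

- If $\varphi(\lambda)\asymp|\lambda|^{2a}$ with $a>0$, then
$$R_n\asymp n^{-\frac{2s(2a+1)}{2s+2a+1}}+\Big(\frac{v(q_n)}n\Big)^{\frac{2s}{2s+1}}. \tag{7}$$
The first term is the complete data rate. Its window contains about $N_0=n^{2s/(2s+2a+1)}$ points. Table 1 gives the exact condition under which this rate is preserved.
- For fixed $q>0$, the rate is $n^{-2s/(2s+1)}$, however large $a$ may be.
- Theorems 1 and 4 together show that no arrangement of a given proportion of missing responses in the window is worse, in order, than independent deletion.

**Table 1** Effect of the missing responses when $\varphi(\lambda)\asymp|\lambda|^{2a}$

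| | Order of $v(q)$ | The complete data rate is preserved if and only if |
|---|---|---|
| $0<a<1/2$ | $q$ | $q_nN_0=O(N_0^{1-2a})$ |
| $a=1/2$ | $q/\log(1/q)$ | $q_nN_0=O(\log N_0)$ |
| $a>1/2$ | $q^{2a}$ | $q_nN_0=O(1)$ |

### 3.4 Asymptotic properties of the simplified and imputed estimators

**Theorem 5** *Assume A.1 and A.3. Let $K$ and $L$ be symmetric Lipschitz densities with bounded support. Suppose that $q,h,g\to0$, $qnh\to\infty$ and $ng/\log n\to\infty$. With probability tending to one, the simplified and the imputed estimators of $m(x)$ both have conditional variance at least $cq/(nh)$.*

*Remarks*

- Let $\varphi\asymp|\lambda|^{2a}$ with $a\ge1/2$. At the same bandwidth, the tapered estimator with a kernel satisfying A.2 has conditional variance $o_p(q/(nh))$. Thus tapering improves the order of the variance, and imputation does not.
- For example, take $a=1$, $s=2$ and $q=n^{-1/4}$. The minimax risk has order $n^{-6/5}$. Balancing $h^4$ against $q/(nh)$ gives only $n^{-1}$.

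## 4 An exact comparison

Let $\varepsilon_t$ be the fractional difference of order $a$ of a white noise with variance $\sigma_e^2$, so that $\varphi(\lambda)=\sigma_e^2|1-e^{i\lambda}|^{2a}$. We compare the optimal added variance with the term $q\sigma_\varepsilon^2/(1-q)$ of (1).

For $0<a<1/2$, the beta integral and the reflection formula give $\sigma_\varepsilon^2T(0+)=\tan(\pi a)/(\pi a)$. For $a=1/2$, we have $\sigma^2_\varepsilon=4\sigma_e^2/\pi$ and $T(q)\sim\log(1/q)/(\pi\sigma_e^2)$. Theorem 3 then gives the first two rows of Table 2.

For $a=1$ the errors are $\varepsilon_t=e_t-e_{t-1}$, and different runs of observed responses are uncorrelated. Consider a constant mean and a fixed $q$. On a run of length $l$, the solution of $\boldsymbol\Gamma_l\,w=\mathbf 1$ is
$$w_j=\frac{j(l+1-j)}{2\sigma_e^2},\qquad 1\le j\le l .$$
These are the parabolic weights of the complete data problem (Vitale 1973), restarted after each missing response. The run contributes $l(l+1)(l+2)/(12\sigma_e^2)$ to $\mathcal I_O(\mathbf 1)$.

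Each missing index is followed by a run of length $l\ge0$ with probability $q(1-q)^l$. Hence, almost surely and in mean,
$$\frac{\mathcal I_O(\mathbf 1)}n\longrightarrow\frac{q^2}{12\sigma_e^2}\sum_{l\ge0}l(l+1)(l+2)(1-q)^l=\frac{1-q}{\sigma_\varepsilon^2q^2}.$$
By (1), the asymptotic efficiency of the mean of the observed responses is therefore exactly $q$.

**Table 2** Ratio of the optimal added variance to that of the simplified estimator

| | Ratio | Setting |
|---|---|---|
| $0<a<1/2$ | $\pi a/\tan(\pi a)$ | $q\to0$ |
| $a=1/2$ | $\pi^2/(4\log(1/q))$ | $q\to0$ |
| $a=1$ | $q$ | fixed $q$, constant mean |

In the last case, $v(q)\sim\pi\sigma_e^2q^2$ and $n^{-1}\mathbf 1^{\mathrm T}(\boldsymbol\Gamma_n+v(q)\mathbf I)^{-1}\mathbf 1\to1/v(q)$. The ratio of the two information quantities in (6) thus tends to $\pi/2$ when first $n\to\infty$ and then $q\to0$.

## 5 Conclusions

Under A.1, independently missing responses cost as much information, up to constants, as white noise of variance $v(q)$. This determines the minimax rate for Gaussian errors, and tapering the weights around the missing responses attains it.

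For a zero of order $2a$, the behaviour changes at $a=1/2$. Below this value, ignoring the missing responses loses only a constant factor. Above it, the complete data rate tolerates only a bounded expected number of missing responses per window. Beyond that number, the optimal added variance has order $q^{2a}$ rather than $q$.

We have not determined the exact constant for $a>1/2$, apart from the example of Sect. 4. We have also not treated data-driven bandwidths, unequally spaced designs or spectral zeros away from the origin.

## 6 Proofs

For $y\in\ell^2(\mathbb Z)$, write $\hat y(\lambda)=\sum_ty_te^{it\lambda}$, and let $\|y\|$ be its norm. Vectors in $\mathbb R^n$ are extended by zeros, and products of sequences are pointwise. Let $\Delta$ be the forward difference, and let $d\nu=d\lambda/(2\pi)$ on $[-\pi,\pi]$.

Denote by $\Gamma y$ the sequence with transform $\varphi\hat y$, and put
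$$\mathcal E(y)=\langle y,\Gamma y\rangle=\int\varphi|\hat y|^2d\nu=\operatorname{Var}\Big(\sum_ty_t\varepsilon_t\Big).$$
We have
$$\mathcal I_O(b)=\sup\{2\langle y,b\rangle-\mathcal E(y):\ y\text{ supported on }O\}. \tag{8}$$
Thus $\mathcal I_O^{1/2}$ is a seminorm that increases with $O$. By the Cauchy–Schwarz inequality,
$$\mathcal I_O(b)\le\int\frac{|\hat z|^2}{\varphi}\,d\nu\qquad\text{for every }z\in\ell^2(\mathbb Z)\text{ with }z=b\text{ on }O. \tag{9}$$

Extend $\varphi$ periodically. Comparing a sum with its largest term, A.1 gives, for almost all arguments,
$$\varphi(\lambda_0+\dots+\lambda_k)\le C_0(k+1)^\alpha\sum_{i=0}^k\varphi(\lambda_i). \tag{10}$$
It also gives
$$v(q)\le C\varphi(q),\qquad T(q)\le C(q'/q)^\alpha T(q'),\qquad0<q\le q'\le1. \tag{11}$$
The first bound follows by restricting the integral in (2) to $[q,2q]$. The second follows from the first and from $T(q)-T(q')\le C(q'/q)^\alpha q'/\varphi(q')$. Note that $v$ is increasing.

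Under A.4, as $q\to0$,
$$v(q)/\varphi(q)\to0,\qquad T(\kappa q)/T(q)\to1\quad\text{for each }\kappa>0. \tag{12}$$
For $a<1/2$, this holds because $T(0+)<\infty$ and $q/\varphi(q)\to0$. For $a=1/2$, it is Karamata's theorem that, for slowly varying $\ell$, the function $\int_1^X\ell(t)\,dt/t$ is slowly varying and its ratio to $\ell(X)$ tends to infinity (Bingham et al. 1987, Proposition 1.5.9a).

We first establish three auxiliary results.

**Proposition 1** *Assume A.1. If $l\ge1$ and $\|y\|+l^r\|\Delta^ry\|\le D$, then $\|\Gamma y\|\le C\varphi(1/l)D$ and $\mathcal E(y)\le C\varphi(1/l)D^2$.*

*Proof.* Since $r\ge\alpha$, A.1 gives $\varphi(\lambda)\le C\varphi(1/l)(1+l^r|1-e^{i\lambda}|^r)$. Now apply Parseval's identity and $\mathcal E(y)\le\|y\|\,\|\Gamma y\|$. ∎

**Proposition 2** *Under the assumptions of Theorem 2, $Ew_t^*=1$ and $E(w^*_t-1)^2\le Cv(q)/\varphi(q)$. Moreover, for $y\in\mathbb R^n$,*
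$$E\,\mathcal E(yw^*)\le C\{\mathcal E(y)+v(q)\|y\|^2\}. \tag{13}$$
*Under A.4, the constant in (13) can be taken to be $1+o(1)$ as $q\to0$, uniformly in $n$ and $y$.*

*Proof.* The $\eta_u$ are independent, with zero mean and variance $\bar q=q/(1-q)$. Also,
$$\hat\psi(\lambda)=\frac{1\{|\lambda|>q\}}{T(q)\varphi(\lambda)} .$$
Therefore $\mathcal E(\psi)=1/T(q)$, and by (11),
$$\beta:=\bar q\|\psi\|^2\le Cv(q)/\varphi(q)\le C .$$
The first two assertions follow from independence and $E(w_t^*)^2\le e^\beta$.

Expand the product in (5). The variables $\prod_{u\in F}\eta_u$, for $F\subset\{1,\dots,n\}$, are orthogonal. Hence
$$E\,\mathcal E(yw^*)=\sum_F\bar q^{\,|F|}\,\mathcal E\Big(y\prod_{u\in F}\psi_{\cdot-u}\Big).$$
All terms are nonnegative. We may therefore bound the sum over $|F|=k\ge1$ by $1/k!$ times the sum over all $k$-tuples of integers. Since $\sum_u\psi_{t-u}\psi_{t'-u}=\int|\hat\psi|^2e^{i(t-t')\lambda}d\nu$, this bound equals
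$$D_k=\frac{\bar q^{\,k}}{k!}\int\varphi(\lambda_0+\dots+\lambda_k)\,|\hat y(\lambda_0)|^2\prod_{i=1}^k|\hat\psi(\lambda_i)|^2\,d\nu^{\otimes(k+1)} .$$
By (10),
$$D_k\le\frac{C_0(k+1)^\alpha}{k!}\Big\{\beta^k\mathcal E(y)+k\beta^{k-1}\frac{v(q)}{1-q}\|y\|^2\Big\}.$$
The empty set contributes $\mathcal E(y)$. Summing over $k$ proves (13).

Under A.4, $\beta\to0$ by (12). The terms with $k\ge2$ then contribute $o(1)\{\mathcal E(y)+v(q)\|y\|^2\}$.

For $k=1$, fix $\epsilon>0$. Regular variation is locally uniform (Bingham et al. 1987, Theorem 1.5.2), and $\varphi$ is continuous and positive away from zero. So there is $\kappa>0$ such that $\varphi(\lambda_0+\lambda_1)\le(1+\epsilon)\varphi(\lambda_1)$ whenever $|\lambda_0|\le\kappa|\lambda_1|$. For the other pairs, A.1 gives $\varphi(\lambda_0+\lambda_1)\le C_\epsilon\varphi(\lambda_0)$. Consequently,
$$D_1\le(1+\epsilon)\frac{v(q)}{1-q}\|y\|^2+C_\epsilon\beta\,\mathcal E(y).$$
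Let $q\to0$ and then $\epsilon\to0$. ∎

**Proposition 3** *Under the assumptions of Theorem 2, $E\,\mathcal I_O(b)\le C\|b\|^2/v(q)$ for all $b\in\mathbb R^n$.*

*Proof.* We alter $b$ at the missing indices so as to remove its low frequencies, and then use (9). Extend $\{\delta_t\}$ to an independent, identically distributed sequence on $\mathbb Z$, and put $l=\lceil1/q\rceil$.

For each $t$, let $\Lambda_t$ be the smallest $\Lambda\in\{l,2l,4l,\dots\}$ such that each of the intervals
$$[\,t+(2j-1)\Lambda,\ t+2j\Lambda\,),\qquad j=1,\dots,r,$$
contains a missing index. Let $t_j$ be the first missing index in the $j$th interval. For $i\ge1$,
$$P(\Lambda_t\ge2^il)\le r(1-q)^{2^{i-1}l}\le r\exp(-2^{i-1}). \tag{14}$$

Define the sequence
$$\zeta_t=1_{\{t\}}-\sum_{j=1}^ra_j1_{\{t_j\}},\qquad a_j=\prod_{k\ne j}\frac{t-t_k}{t_j-t_k}.$$
The nodes are at least $\Lambda_t$ apart and lie within $2r\Lambda_t$ of $t$. Thus $|a_j|\le(2r)^{r-1}$. By Lagrange interpolation, $\zeta_t$ is orthogonal to all polynomials of degree less than $r$. Taylor's formula then gives
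$$|\hat\zeta_t(\lambda)|\le C\min(1,\Lambda_t|\lambda|)^r. \tag{15}$$
The sequence $z=\sum_{t=1}^nb_t\zeta_t$ agrees with $b$ on $O$.

Fix $\lambda$, and put $\omega(\lambda)=\min(1,|\lambda|/q)^r$. By stationarity, $E\hat z(\lambda)=\hat b(\lambda)E\hat\zeta_0(\lambda)$. Hence (14) and (15) give
$$|E\hat z(\lambda)|\le C\omega(\lambda)|\hat b(\lambda)| .$$

To bound the variance, set $X_{t,i}=\hat\zeta_t(\lambda)1\{\Lambda_t=2^il\}$. This variable depends only on the indicators in $[t,t+2r2^il)$, and
$$E|X_{t,i}|^2\le C\,4^{ir}\exp(-2^{i-1})\,\omega(\lambda)^2 .$$
It follows that
$$\operatorname{Var}\Big(\sum_tb_tX_{t,i}\Big)\le C\,2^il\,4^{ir}\exp(-2^{i-1})\,\omega(\lambda)^2\|b\|^2 .$$
Summing the standard deviations over $i\ge0$ yields $\operatorname{Var}\hat z(\lambda)\le C\omega(\lambda)^2\|b\|^2/q$.

Finally, A.1 and (11) give
$$\sup\frac{\omega^2}{\varphi}\le\frac C{\varphi(q)}\le\frac C{v(q)},\qquad \int\frac{\omega^2}{\varphi}\,d\nu\le T(q)+\frac{Cq}{\varphi(q)}\le CT(q).$$
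Substitution in (9) proves the proposition. ∎

**Proof of Theorem 1.** We have $0\le w_t\le1$, and $w_t=1$ at distance greater than $2r(2^J-1)$ from $M$. The number of indices with $w_t<1$ is therefore at most
$$|M|\{1+4r(2^J-1)\}\le7N/4 .$$
So $w_t=1$ for at least $N/4-1$ indices of the window.

Let $P$ be a polynomial of degree at most $p$ whose coefficient vector has norm one. For a small $c>0$, independent of $P$, the set $\{u\in[-1,1]:K(u)P(u)^2<c\}$ is covered by a bounded number of intervals of total length at most $1/16$. This follows from the positivity of $K$ and the compactness of the set of such polynomials. These intervals contain at most $N/16+C$ of the points $u_t$. Hence $\|\mathbf S_w^{-1}\|\le C$ for large $N$. The estimator reproduces polynomials of degree $p$, so Taylor's formula gives the bound on the bias.

For the variance, let $k$ be any of the sequences $k_t=K(u_t)u_t^i$, $0\le i\le p$. It suffices to show that
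$$\mathcal E(kw)\le CN\{\varphi(1/N)+v(\hat q)\}. \tag{16}$$
By A.2, $\sup_t|\Delta^dk_t|\le CN^{-d}$ for $0\le d\le r$. Proposition 1 with $l=N$ gives
$$\mathcal E(k)\le CN\varphi(1/N), \tag{17}$$
which settles the case of empty $M$.

Otherwise, write $\varphi_j=\varphi(2^{-j})$. We have $|A_j|\le C2^j|M|$. A moving average of length at least $2^j$, followed by $\Delta$, has operator norm at most $2^{1-j}$. Thus
$$\|\Delta^d\tau_j\|\le C2^{-jd}(2^j|M|)^{1/2},\qquad0\le d\le r .$$
Since $2^j\le N$, the discrete Leibniz rule and Proposition 1 give
$$\|k\tau_j\|\le C(2^j|M|)^{1/2},\qquad\|\Gamma(k\tau_j)\|\le C\varphi_j(2^j|M|)^{1/2}.$$
Therefore
$$\begin{aligned}
\mathcal E\Big(\sum_jc_jk\tau_j\Big)&\le2\sum_{i\le j}c_ic_j\|k\tau_i\|\,\|\Gamma(k\tau_j)\|\\
&\le\frac{C|M|}{T_J^2}\sum_{i\le j\le J}\frac{2^{-(i+j)/2}}{\varphi_i}\ \le\ \frac{C|M|}{T_J}.
\end{aligned}$$
The choice of $J$ implies $2^{-J}\asymp\hat q$. By A.1 and (11), $T_J\ge cT(2^{-J})\ge cT(\hat q)$. The last display is thus at most $CNv(\hat q)$. Together with (17), this proves (16). ∎

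**Proof of Theorem 2.** Write $v=v(q)$. For any $y\in\mathbb R^n$, the vector $yw^*$ is supported on $O$. By (8) and Proposition 2,
$$E\,\mathcal I_O(b)\ge2\langle y,b\rangle-E\,\mathcal E(yw^*)\ge2\langle y,b\rangle-C\,y^{\mathrm T}(\boldsymbol\Gamma_n+v\mathbf I)y. \tag{18}$$
Maximizing over $y$ gives the lower bound.

For the upper bound, take $y=(\boldsymbol\Gamma_n+v\mathbf I)^{-1}b$. Then $b=\Gamma y+vy$ on $\{1,\dots,n\}$, and
$$b^{\mathrm T}(\boldsymbol\Gamma_n+v\mathbf I)^{-1}b=\mathcal E(y)+v\|y\|^2. \tag{19}$$
By (9), $\mathcal I_O(\Gamma y)\le\mathcal E(y)$. By Proposition 3, $E\,\mathcal I_O(vy)\le Cv\|y\|^2$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.** (a) The lower bound follows from (18) and the last assertion of Proposition 2.

For the upper bound, take $y$ as in (19), and fix $\theta,\kappa\in(0,1/2)$. Represent the indicators as $\delta_t=\delta_t'\delta_t''$, where the two sequences are independent and have missing probabilities
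$$q'=(1-\theta)q,\qquad q''=\frac{\theta q}{1-q'}\in[\theta q,q].$$
Put
$$\xi_t=y_t\Big(1-\frac{1-\delta_t'}{q'}\Big).$$
These variables are independent and centred, so $E|\hat\xi(\lambda)|^2\le\|y\|^2/q'$. Moreover, $\xi=y$ on $O$.

Split $\xi=\xi^H+\xi^L$, where $\xi^L$ retains the frequencies $|\lambda|\le\kappa q$. On $O$ we have
$$b=(\Gamma y+v\xi^H)+v\xi^L .$$
Since $\xi^H$ is centred, (9) gives
$$E\,\mathcal I_O(\Gamma y+v\xi^H)\le\mathcal E(y)+\frac{v^2T(\kappa q)}{q'}\|y\|^2=\mathcal E(y)+\frac{T(\kappa q)}{(1-\theta)T(q)}\,v\|y\|^2 .$$

Next, $E\|\xi^L\|^2\le\kappa\|y\|^2$. The set $O''=\{t\le n:\delta_t''=1\}$ contains $O$ and is independent of $\xi^L$. Applying Proposition 3 conditionally on $\xi^L$, and then (11), we obtain
$$E\,\mathcal I_O(v\xi^L)\le\frac{Cv^2\kappa\|y\|^2}{v(q'')}\le C_\theta\,\kappa\,v\|y\|^2 .$$
By Minkowski's inequality, the ratio of $E\,\mathcal I_O(b)$ to (19) is at most
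$$\Big[\Big\{\frac{T(\kappa q)}{(1-\theta)T(q)}\Big\}^{1/2}+(C_\theta\kappa)^{1/2}\Big]^2 .$$
Let $q\to0$, using (12). Then let $\kappa\to0$ and finally $\theta\to0$.

(b) Now $y$ denotes the complete data coefficients. By (17), $\sigma_n^2\le CV(N,q)$. Also, $\sum_ty_t=1$ and $\sum_t|y_t|\,|t-nx|\le CN$. Hence $|\hat y(\lambda)|\ge1/2$ for $|\lambda|\le c/N$, and A.1 gives $\sigma_n^2\ge cV(N,q)$.

By Proposition 2 and (12), $\sup_tE(w^*_t-1)^2\to0$. So $\mathbf S_{w^*}$ differs from the complete data matrix by $o_p(1)$, and the Taylor remainder contributes $O_p(h^s)$. By (13) and (17), each component of $N^{-1}\sum_tK(u_t)w_t^*\mathbf z_t\varepsilon_t$ is $O_p(\sigma_n)$. The stated expansion therefore holds with
$$Z_n=\sum_ty_tw_t^*\varepsilon_t .$$
This variable is centred, and Proposition 2 gives $EZ_n^2\le(1+o(1))\sigma_n^2$. For the reverse inequality, take $b=(\boldsymbol\Gamma_n+v\mathbf I)y$ in the first inequality of (18). Part (a) then gives $(1+o(1))\sigma_n^2\ge2\sigma_n^2-EZ_n^2$. ∎

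**Proof of Theorem 4.** Write $V(N)=V(N,q)$. By A.1, $cN^{-\alpha-1}\le V(N)\le C/N$. Hence $N_n\to\infty$ and $N_n/n\to0$, uniformly in $q$. Also, $V(N')\ge cV(N)$ for $N'\le N$, and $V(N-1)\le CV(N)$ for $N\ge2$. The definition of $N_n$ then implies
$$(N_n/n)^{2s}\asymp V(N_n)\asymp R_n. \tag{20}$$
From now on, $N=N_n$ and $h=N/n$.

*Upper bound.* By Hoeffding's inequality, $P(\hat q>3/4)\le e^{-N/4}\le CV(N)$. On this event the squared error is at most $B^2$.

Put $q_*=\max(q,1/N)$. By (11), whenever $\hat q\le3/4$,
$$v(\hat q)\le C(1+\hat q/q_*)^{\alpha+1}v(q_*),\qquad v(q_*)\le v(q)+C\varphi(1/N).$$
Independence of the indicators gives
$$E\exp(\hat q/q_*)\le\exp\{2Nq(e^{1/(2Nq_*)}-1)\}\le e^2 .$$
Averaging the bounds of Theorem 1 and using (20) proves the assertion.

*Lower bound.* Take a smooth function $G_0$ supported on $[-1,1]$ with $G_0(0)=1$. Set
$$G(u)=\sum_{i=0}^r(-1)^i\binom riG_0(u-i),\qquad m_1(\cdot)=\gamma h^sG\Big(\frac{\cdot-x}h\Big).$$
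For a small fixed $\gamma>0$, both $m_0=0$ and $m_1$ belong to $\mathcal H(s,B)$, and $m_1(x)=\gamma h^s$. For large $n$, the support of $m_1$ lies in $(0,1)$.

Let $b_t=m_1(x_t)$ and $b^0_t=\gamma h^sG_0(u_t)$. Then $\hat b=(1-e^{iN\lambda})^r\,\widehat{b^0}$, and both sequences have squared norm at most $C\gamma^2h^{2s}N$. By A.1,
$$\frac{|1-e^{iN\lambda}|^{2r}}{\varphi(\lambda)}\le\frac C{\varphi(1/N)} .$$
Thus (9) gives $\mathcal I_O(b)\le C\gamma^2h^{2s}N/\varphi(1/N)$.

If $q>0$, A.3 allows us to embed $O$ in an observation set with constant missing probability $c_1^*q$. Proposition 3 and (11) then give $E\,\mathcal I_O(b)\le C\gamma^2h^{2s}N/v(q)$.

For Gaussian errors, the Kullback–Leibler divergence between the laws of the observed data under $m_1$ and $m_0$ is $\frac12E\,\mathcal I_O(b)$. By the two bounds above and (20), it is at most
$$C\gamma^2h^{2s}/V(N)\le C .$$
If two laws have divergence at most $C$, every test between them has maximal error probability at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). The maximal risk is therefore at least $c\gamma^2h^{2s}\asymp R_n$. ∎

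**Proof of Theorem 5.** Let $K^*$ be the equivalent kernel of the complete data estimator. It is continuous and integrates to one, and the complete data coefficients satisfy $y_t=\{K^*(u_t)+o(1)\}/N$ uniformly in $t$. We first show that the coefficients $l_t$ of either estimator satisfy
$$l_t=\delta_t\{K^*(u_t)+o_p(1)\}/N\qquad\text{uniformly in }t. \tag{21}$$

For the simplified estimator, this holds because the proportion of missing responses in the window tends to zero in probability.

For the imputed estimator,
$$l_t=\delta_t\Big(y_t+\sum_{u:\,\delta_u=0}y_uL_u(t)\Big),$$
where $L_u(t)$ are the coefficients of the first-step estimator at $x_u$. Since $q\to0$ and $ng/\log n\to\infty$, Hoeffding's inequality and a union bound show that the proportion missing is $o_p(1)$ uniformly over all first-step windows. Hence, with probability tending to one,
$$|L_u(t)|\le\frac C{ng}\,1\{|t-u|\le Cng\}$$
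for every $u$ with $y_u\ne0$. The sum over $u$ is therefore $o_p(1/N)$ uniformly in $t$. This proves (21).

Choose a fixed interval on which $K^*\ge c$. Consider the indices $t$ such that $u_t$ lies in this interval, $\delta_t=0$ and $\delta_{t+1}=\dots=\delta_{t+r}=1$. Their number has mean of order $qN$ and variance $O(qN)$. It therefore exceeds $cqN$ with probability tending to one.

At each such index, (21) and the uniform continuity of $K^*$ give
$$|\Delta^rl_t|=\{K^*(u_t)+o_p(1)\}/N .$$
Finally, A.1 implies $\varphi(\lambda)\ge c|1-e^{i\lambda}|^{2r}$. With probability tending to one, the conditional variance thus satisfies
$$\mathcal E(l)\ge c\|\Delta^rl\|^2\ge cq/N .\qquad∎$$
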